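# The Round Complexity of Private Quantile Estimation with Two Information-Theoretic Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately two servers can estimate quantiles of $n$ secret-shared values from a domain of size $B$ in $r$ rounds, with no computational assumption and no trusted dealer. We require $(\varepsilon,\delta)$-differential privacy against one server colluding with all other clients. Let $k=\ln(1/\delta)$. For $\varepsilon\le1$, $1/B\le\delta\le(\varepsilon/\log B)^4$, $n\ge\log(B)/\varepsilon$ and every $r\ge2$, we show that the optimal error for the median is
$$\frac{k+(k^{r-1}\log B)^{1/(2r-1)}}{\varepsilon n},$$
up to factors polynomial in $\log\log B$. In particular, the error of two rounds grows as the cube root of $\log B$. Our protocol uses no secure comparisons, but its communication is nearly linear in $B$. The lower bound allows unlimited communication.

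## 1 Introduction

In the two-server model, clients secret-share their data between two non-colluding servers, which then compute a differentially private (DP) statistic. Imola et al. [1] estimate quantiles in this model by spending part of the privacy budget on intermediate statistics. These statistics isolate a small bucket of records, which the servers sort securely and pass to the exponential mechanism. For one quantile over a domain of size $B$, the error is $O(\frac{\log B}{\varepsilon n})$ and the cost is $O(\frac{\log^2B\log\log B}{\varepsilon})$ secure comparisons.

How far can this idea be taken? Secure comparisons rely on a dealer or on computational assumptions, and with either one the servers could in principle run any central mechanism. Opening a noisy count needs neither. So we ask what error is possible when these tools are removed altogether, and how it depends on the number $r$ of rounds in which the servers open values.

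We answer this question for all $r\ge2$, under the collusion model and parameter ranges stated in the abstract. Write $k=\ln(1/\delta)$.

- **Two rounds of noisy counts give error $\tilde O\big(\frac{k+(k\log B)^{1/3}}{\varepsilon n}\big)$.** No secure comparison or gap between the quantiles is needed. For constantly many quantiles and $k\le(\log B)^{0.99}$, this is asymptotically below the error bound of [1]. With $r$ rounds, the exponent of $\log B$ drops to $1/(2r-1)$.
- **This tradeoff is optimal up to factors polynomial in $\log\log B$.** The lower bound is not limited to noisy counts. Servers may send arbitrary messages, every party may keep state, and clients may upload new shares in every round. It also bounds the number of bits a dealer must supply to do better.

Our protocol is meant to locate the limit of the model. Its clients send vectors of length $B$, so for large domains it is not a practical replacement for [1]. The lower bound does not apply to computationally secure protocols.

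## 2 Background

The domain is $[B]=\{0,\dots,B-1\}$ with $B=2^L$, where $L\ge64$ is a power of two. We write $\log$ for $\log_2$. A *node* is a dyadic interval, viewed as a vertex of the binary tree over the domain, with the root at level 0.

For a dataset $X\in[B]^n$ and $q\in[0,1]$, the error $\mathsf{err}_{X,q}(z)$ is the distance from $q$ to the interval
$$\Big[\tfrac1n\#\{i:x_i<z\},\ \tfrac1n\#\{i:x_i\le z\}\Big].$$
This allows ties, and on distinct data it is within $1/n$ of the error used in [1]. We call $z$ *$E$-good* for $q$ if $n\cdot\mathsf{err}_{X,q}(z)\le E$. For every $E\ge0$, the $E$-good points form a nonempty interval.

With $m$ quantiles, let $\lambda=\lceil\log(mL)\rceil$. The notations $\tilde O$ and $\tilde\Theta$ hide fixed polynomials in $\lambda$. They hide no dependence on $n$, $r$, $\varepsilon$ or $\delta$.

### 2.1 Cryptographic Primitives

**Rounds.** There are $n$ clients, two servers $S_0,S_1$, and public coins. The *public transcript* consists of these coins and all published messages. A round has two steps.

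1. *Upload.* Each client sends one private message to each server. The pair must be a secret sharing: conditioned on the inputs and all earlier rounds, the message to any one server has a distribution that depends only on the public transcript. A fresh additive sharing of any vector qualifies.
2. *Opening.* Each server publishes a message. The two messages are simultaneous.

Messages come from countable sets. They are otherwise arbitrary functions of the sender's view and fresh private coins. After round $r$, server $S_0$ computes the output from its view. Note that $r$ counts openings, even if clients upload only once.

**Dealer.** An *$s$-bit dealer* gives the servers two correlated strings of fixed lengths totalling $s$, independent of the inputs, before round 1. Beaver triples [4] are an example. Unless stated otherwise, $s=0$.

### 2.2 Differential Privacy

All parties are semi-honest and computationally unbounded. A protocol is *private* if, for each client $i$ and server $S_b$, the joint view of $S_b$ and all clients other than $i$ is $(\varepsilon,\delta)$-DP under substitution of $x_i$. These are the coalitions considered in [2], the follow-up to [1]. Throughout the paper we assume
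$$0<\varepsilon\le1,\qquad 1/B\le\delta\le(\varepsilon/L)^4.\tag{1}$$
Thus $k=\ln(1/\delta)$ satisfies $16\le4\ln L\le k\le L$. We define
$$D_r=k+(k^{r-1}L)^{1/(2r-1)}.$$

The proofs use $\delta\ge1/B$ only through $k\le2L$, and the protocol uses the upper limit on $\delta$ only through $k\ge16$. Other domain sizes are therefore covered by rounding $L$ up for the protocol and down for the lower bound.

## 3 Proposed Protocol

**Setting.** Each client uploads, once, an additive sharing of the indicator vector of its input. By adding shares locally, the servers obtain shares of the number of inputs in any public set. They *release* a list of such counts by each adding independent noise to their shares and publishing the results.

### 3.1 Naive Approaches

The servers could release a noisy count for every node in one round [5], which gives rank error $O(L^2/\varepsilon)$. They could instead run a noisy binary search for $L$ rounds [6], which gives $\tilde O(\sqrt{kL}/\varepsilon)$. Two obstacles stand in the way of doing better.

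1. Both methods divide the privacy budget among all $L$ levels.
2. Skipping levels means inspecting exponentially many nodes at once. With Laplace or Gaussian noise, some empty node will then appear heavy.

### 3.2 Our Approach

The protocol, Alg. 1, has three components. Each is specified fully in Appendix B.

> **Algorithm 1** $\Pi_r$, an $r$-round protocol for quantiles.
>
> **Input.** Shares of $X$, quantiles $q_1,\dots,q_m$, parameters $\varepsilon,\delta$ and $r\ge2$
>
> 1. Set $D=\lceil D_r\rceil$, $K=D^2/k$ and $\ell=L$. ▷ The current domain is $[2^\ell]$
> 2. For $t=1,\dots,r-1$:
>    - $(I_1,\dots,I_m,\mathcal T)\leftarrow\mathsf{MarkNodes}(\ell)$ ▷ One round
>    - If $t\le r-2$, set $\ell\leftarrow\mathsf{ShrinkDomain}(\mathcal T,\lceil\ell/K\rceil)$ ▷ Local
> 3. Select one interval per quantile with $\mathsf{SampleLevels}(I_1,\dots,I_m,\mathcal T,D)$. ▷ One round
> 4. Map the intervals back to points $z_1,\dots,z_m\in[B]$ using Lemma B.2.
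>
> **Output** $(z_1,\dots,z_m)$

**MarkNodes - Find the Heavy Subtree.** As in [1], we compute a coarse window $I_j$ around each quantile. In the same round, for each power of two $d$, we release the counts on every $d$-th level. The noise is bounded above, so no empty node appears heavy. The nodes that appear heavy and meet a window span a small subtree $\mathcal T$. A node that meets a window and lies $d$ levels below $\mathcal T$ then holds only $\tilde O((k+\sqrt{k\ell/d})/\varepsilon)$ points.

**ShrinkDomain - Shorten the Inputs.** We cut the tree $\ell/K$ levels below $\mathcal T$ and replace each input by the index of its piece. This costs $\tilde O(D/\varepsilon)$ in rank and divides the bit length by about $K$.

**SampleLevels - Spend the Budget Unevenly.** In the last round, only the $D$ levels below $\mathcal T$ matter. A rank is then a sum of about $D$ nonnegative counts with a small total. We estimate it by precision sampling [9], giving each level a random, heavy-tailed share of the privacy budget. The error is $\tilde O(D/\varepsilon)$.

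Altogether, $r$ rounds handle $K^{r-1}D=D^{2r-1}/k^{r-1}$ levels, which explains the formula for $D_r$.

## 4 Formal Analysis

All statements assume (1). Our main result follows from Lemma 4.2 and Theorems 4.3 and 4.4.

**Theorem 4.1.** *Let $r\ge2$ and $n\ge L/\varepsilon$. Among private $r$-round protocols without a dealer, the best median error that can be guaranteed with probability $0.8$ on every dataset is $\tilde\Theta(D_r/(\varepsilon n))$.*

**Privacy Analysis.** The noise of either server alone protects every client.

**Lemma 4.2.** *(Proven in Appendix A) $\Pi_r$ is private.*

**Utility Analysis.** The quantiles may be arbitrarily close to each other.

**Theorem 4.3.** *(Proven in Appendix B) For every $r\ge2$, $X\in[B]^n$ and $q_1,\dots,q_m$, with probability at least $0.8$ all outputs of $\Pi_r$ satisfy $\mathsf{err}_{X,q_j}(z_j)=\tilde O(D_r/(\varepsilon n))$.*

**Cost Analysis.** Each client sends $B$ residues to each server, and each server publishes $\tilde O(B)$ residues. There are no secure comparisons, multiplications or shuffles.

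**Lower Bound.** More communication cannot improve the tradeoff.

**Theorem 4.4.** *(Proven in Appendix E) There is an absolute constant $c>0$ such that the following holds for $r\ge1$, $s\ge0$ and $n\ge L/\varepsilon$. For every private $r$-round protocol with an $s$-bit dealer, there is a dataset $X$ on which, with probability more than $1/3$, the output $z$ satisfies*
$$\mathsf{err}_{X,1/2}(z)\ \ge\ \frac{c\,k}{\varepsilon n}\left(1+\frac1{\log L}\Big(\frac{L}{(k+s)^r}\Big)^{1/(2r-1)}\right).$$

The proof uses $R$ groups of about $k/\varepsilon$ clients, where the clients in a group hold the same value. Take $s=0$ for this overview.

First, we cut one group and one server off from the other parties. The messages crossing this cut reveal $O(k)$ bits about the group (Appendix C). Second, we hide the groups in a node at a random level, and show that each round narrows down this level by a factor of at most $\tilde O(R^2k)$ (Appendix D). Third, we show that the last round cannot tell left from right when the groups are spread over $\Omega(Rk)$ unexplored levels (Appendix E).

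The main difficulty is the rare event that the protocol finds the hidden node early. A hybrid argument that changes one group at a time pays for this event $R$ times, which loses the exponent. We avoid the loss with two dyadic recursions, one over levels and one over groups.

**Corollary 4.5.** *Let $n\ge L/\varepsilon$ and $A\ge1$. A private $r$-round protocol with an $s$-bit dealer that guarantees median error $Ak/(\varepsilon n)$ with probability $2/3$ has $k+s=\Omega\big(L^{1/r}/(A\log L)^2\big)$. Without a dealer, $\Theta(\log L/\log k)$ rounds are necessary and sufficient for median error $\tilde O(k/(\varepsilon n))$.*

*Proof.* The first claim rearranges Theorem 4.4. For $s=0$ and $A=(\log L)^{O(1)}$ it gives $L^{1/r}\le k^{O(1)}$, since $k\ge\ln L$. Conversely, $D_r\le2k$ once $k^r\ge L$. □

**Corollary 4.6.** *(Proven in Appendix E) Let $n\ge L/\varepsilon$. The bound of Theorem 4.4 with $s=0$ holds for $r$-round shuffle and secure-aggregation protocols that have finite message spaces, compute their output from the public aggregates, and are $(\varepsilon,\delta)$-DP against every coalition of at most $(n+L/\varepsilon)/2$ clients. Clients may keep state between rounds.*

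The coalition size here is nearly the smallest possible. With an honest majority, two shuffle rounds can emulate any central mechanism [11].

## 5 Related Work

Our starting point is [1]. Its follow-up [2] handles malicious parties and has rank error $O((\log B+\log^2m)/\varepsilon)$. Our work differs from both in three ways. First, they use secure comparisons to implement the exponential mechanism, whereas we only open sums. Second, their errors are linear in $\log B$, whereas we use $\delta>0$ to make this dependence sublinear, at a much higher communication cost. Third, we prove a matching lower bound. In the central model, the dependence on $B$ is only $\tilde O(\log^*B)$ [3], where the tilde hides factors polylogarithmic in $\log^*B$.

The nearest lower bounds we know concern other models or tasks. Aamand et al. [12] separate adaptive from non-adaptive quantile estimation in the local model. For selection, Cheu and Ullman [14] treat one-round robust shuffle protocols, and Asi et al. [13] treat adaptive Gaussian aggregation. Beimel et al. [11] separate one shuffle round from two. The tight bounds for continual counting [15, 16] concern releasing all prefix sums of a stream in the central model.

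We borrow several ideas. Searching over prefix lengths is standard for private interior points [17], and counting over a private partition appears in [8]. Bounded noise is used for domain-independent histograms in [18]. Lemma A.2 is a simple one-sided variant of the bounded noise of Dagan and Kur [7]. Our last round combines precision sampling [9] with the threshold estimator of [10].

The lower bound follows the pattern of round elimination [19]. It uses the rectangle property and Hellinger distance as in [20]; the rectangle property was applied to two-party DP in [21]. Pairs of points at a random scale are the usual hard instance for greater-than [22].

## A Noisy Histograms and Privacy

For $r=\log L$ we already have $D_r\le2k$, so the protocol may assume $r\le\log L$. It then makes at most $\Lambda=(\lambda+2)^2$ releases. Each gets the budget $(\varepsilon_0,\delta_0)=(\varepsilon/\Lambda,\delta/\Lambda)$. The modulus of the shares is large enough that, with probability $0.99$, no released value wraps around.

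A *histogram* is the list of counts of a family of disjoint sets. *With high probability* (w.h.p.) means with failure probability at most $(mL)^{-c}$, where $c$ can be made any constant by adjusting the constants in our bounds.

**Lemma A.1** (Tree mechanism [5]). *Given a partition into at most $2^\ell$ intervals, one $\varepsilon_0$-DP release yields w.h.p. all its prefix counts within $O(\ell^2(\ell+\lambda)/\varepsilon_0)$.*

*Proof.* Build a binary tree over the intervals, and let each server add discrete Laplace noise of scale $2\ell/\varepsilon_0$ to every count in the tree. W.h.p. all noise values are $O(\ell(\ell+\lambda)/\varepsilon_0)$. A prefix is a union of at most $\ell$ tree nodes. □

**Lemma A.2.** *For $1\le N\le L$, there is an $(\varepsilon_0,\delta_0)$-DP release of $N$ histograms and a number $\Theta_N$ with $1/\varepsilon\le\Theta_N=\tilde O((k+\sqrt{kN})/\varepsilon)$ such that the total noise on each count is always at most $\Theta_N$, and for each fixed count is w.h.p. at least $-\Theta_N$.*

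*Proof.* Let $k_0=\ln(2/\delta_0)$ and $a=C(k_0+\sqrt{k_0N})/\varepsilon_0$ for a large constant $C$. First consider the noise $Y=a\ln\xi$, where $\xi$ is a standard exponential variable. Its density is $a^{-1}\exp(y/a-e^{y/a})$.

A substitution changes at most $2N$ counts, each by some $\sigma_i=\pm1$. The privacy loss is
$$\sum_i\big(\xi_i(e^{\sigma_i/a}-1)-\sigma_i/a\big)\ \le\ \frac{2N}{a^2}+\sum_i(e^{\sigma_i/a}-1)(\xi_i-1).$$
The coefficients in the last sum have absolute value at most $2/a$. By Bernstein's inequality for sub-exponential variables, that sum is $O((k_0+\sqrt{k_0N})/a)$ except with probability $\delta_0/2$. So this noise gives $(\varepsilon_0,\delta_0/2)$-DP.

Each server actually adds $\lfloor\min\{Y,\ a\ln\ln(16N/\delta_0)\}\rfloor$. Clipping affects one of the changed counts with probability at most $\delta_0/8$. The other counts are independent of these and have the same distribution on both datasets. Hence clipping adds at most $(1+e)\delta_0/8\le\delta_0/2$ to the second privacy parameter. Rounding is post-processing.

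Finally, $\Pr[Y<-at]\le e^{-t}$ and $\ln\ln(16N/\delta_0)=O(\lambda)$. So $\Theta_N$ can be a large constant times $\lambda a$. □

*Proof of Lemma 4.2.* Every release in Appendix B is $(\varepsilon_0,\delta_0)$-DP using one server's noise alone, for every value of the public transcript. A coalition sees only one share of the honest client's vector, and that share is uniform. The honest server's message equals the noisy counts minus the corrupt server's message. So the coalition's view is a post-processing of at most $\Lambda$ adaptively chosen releases, and basic composition applies. □

## B Details and Utility Analysis of $\Pi_r$

**MarkNodes.** The current domain is $[2^\ell]$ with $1\le\ell\le L$. The following releases are made in parallel.

1. Apply Lemma A.1 to the whole domain, and let $\alpha=\tilde O(L^3/\varepsilon)$ be its error bound. The window $I_j$ is the smallest interval containing every $z$ for which the estimate of $\#\{x<z\}$ is at most $q_jn+\alpha$ and the estimate of $\#\{x\le z\}$ is at least $q_jn-\alpha$.
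2. For each power of two $d\le\ell$, apply Lemma A.2 to the $N=\lfloor\ell/d\rfloor$ levels $d,2d,\dots$. Mark a node if it meets a window and its noisy count is at least $2\Theta_N$.

Let $\mathcal T$ consist of the root, the marked nodes and their ancestors. The *distance* of a node $v$ is the number of nodes outside $\mathcal T$ on the path from the root to $v$, including $v$.

**Lemma B.1.** *W.h.p. the following hold.*

*(a) Each $I_j$ contains a $0$-good point for $q_j$.*

*(b) $|\mathcal T|\le(mL)^{O(1)}$.*

*(c) A node at distance $i\ge1$ that meets a window holds at most $M(i)=\tilde O((k+\sqrt{k\ell/i})/\varepsilon)$ points.*

*Proof.* Condition on an outcome of the first release with error at most $\alpha$. Then (a) holds. Both endpoints of $I_j$ are $2\alpha$-good, so at most $4\alpha$ points lie strictly between them.

Call a node *relevant* if it meets a window and holds at least $1/\varepsilon$ points. Each level has at most $m(2+4\alpha\varepsilon)$ relevant nodes. Every marked node is relevant, because its noise is at most $\Theta_N$. This gives (b).

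By a union bound over the relevant nodes, w.h.p. each release in step 2 marks all of its nodes that meet a window and hold at least $3\Theta_N$ points. Let $v$ meet a window and have distance $i$, and let $d$ be the largest power of two with $d\le i$. One of the last $i$ nodes on the path to $v$ lies on a level divisible by $d$. That node contains $v$ and is unmarked. So $v$ holds fewer than $3\Theta_{\lfloor\ell/d\rfloor}$ points, which gives (c). □

From now on we assume these events for every call to MarkNodes.

**ShrinkDomain.** For $d\ge1$, let $\mathcal P_d$ consist of the nodes at distance exactly $d$ and the leaves at distance less than $d$. These *pieces* partition the domain, and $|\mathcal P_d|\le2^{d+1}|\mathcal T|$. ShrinkDomain$(\mathcal T,d)$ replaces each input by the left-to-right index of its piece, which is a local operation on shares. The new bit length is at most $\min\{\ell,\ d+O(\lambda)\}$.

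**Lemma B.2.** *Suppose index $y$ is $E$-good for $q_j$ in the dataset reindexed by $\mathcal P_d$. Among the pieces that meet $I_j$, let $P$ be the one with index nearest to $y$. Then every point of $P$ is $(E+M(d))$-good in the dataset before reindexing.*

*Proof.* By Lemma B.1(a), some piece that meets $I_j$ has a $0$-good index $y^*$. The index of $P$ lies between $y$ and $y^*$, so it is $E$-good. If $P$ is a leaf, its point has the same error as its index. Otherwise $P$ holds at most $M(d)$ points. □

In round $t\le r-2$ we use $d=\lceil\ell/K\rceil$, so $M(d)=\tilde O((k+\sqrt{kK})/\varepsilon)=\tilde O(D/\varepsilon)$. Since $K\ge2$ and $L\le DK^{r-1}$, the bit length in round $r-1$ satisfies
$$\ell\le L/K^{r-2}+O(\lambda)\le D^3/k+O(\lambda).$$
For the last call to MarkNodes we therefore have
$$M(i)=\tilde O\big(D^{3/2}/(\varepsilon\sqrt i)\big)\qquad(1\le i\le D).\tag{2}$$

**SampleLevels.** Draw public independent uniform $\omega_2,\dots,\omega_D\in(0,1]$, and let $\sigma=200\ln^2(100D)/\varepsilon_0$. There are two releases.

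1. Apply Lemma A.1 to $\mathcal P_1$. By Lemma B.1(b), its error is $\tilde O(1/\varepsilon)$.
2. For $2\le i\le D$, release the histogram of the nodes at distance $i$, with discrete Laplace noise of scale $\sigma i\omega_i$ from each server. If $\sum_i2/(\sigma i\omega_i)>\varepsilon_0$, skip this release and output arbitrary points.

The second release is $\varepsilon_0$-DP for every value of the coins. It is skipped with probability at most $0.02$. Indeed, all $\omega_i$ exceed $1/(100D)$ with probability $0.99$. The expectation of $\sum_i1/(i\omega_i)$ restricted to this event is at most $\ln^2(100D)$, and Markov's inequality applies. We analyze the process that never skips, and add $0.02$ to its failure probability.

For $P\in\mathcal P_D$, let $F(P)$ be the number of points to the left of $P$. Let $P_1$ be the piece of $\mathcal P_1$ containing $P$. Then
$$F(P)=F(P_1)+\sum_ic_i,$$
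where $i\ge2$ ranges over the distances at which the path to $P$ visits a right child, and $c_i$ is the count of that child's sibling. The sibling also has distance $i$, so we have a noisy count $\tilde c_i$ for it.

Let $\Gamma=C\lambda\sigma=\tilde O(1/\varepsilon)$ for a large constant $C$, and define
$$T_i=2\Gamma\sqrt{iD},\qquad g_i(c)=\max\{c,T_i\}\cdot\mathbf 1[c\ge T_i\omega_i].$$
Our estimate $\hat F(P)$ is the noisy value of $F(P_1)$ plus $\sum_ig_i(\tilde c_i)$.

**Lemma B.3.** *There is $E=\tilde O(D/\varepsilon)$ such that, for each fixed $P\in\mathcal P_D$ that meets a window, w.h.p. $|\hat F(P)-F(P)|\le E$.*

*Proof.* The siblings at distances greater than $d$ are disjoint and lie inside the ancestor of $P$ at distance $d$. Hence $\sum_{i>d}c_i\le M(d)$. Splitting into ranges $d<i\le2d$ and using (2) gives
$$\sum_i\sqrt i\,c_i=\tilde O(D^{3/2}/\varepsilon).\tag{3}$$

Let $\eta_i=\frac12\sqrt{i/D}\le\frac12$. W.h.p. $|\tilde c_i-c_i|\le\Gamma i\omega_i=\eta_iT_i\omega_i$ for all $i$. In that case, $\tilde c_i\ge T_i\omega_i$ implies $\tilde c_i\le c_i/(1-\eta_i)$. Likewise, $c_i/(1+\eta_i)\ge T_i\omega_i$ implies $\tilde c_i\ge c_i/(1+\eta_i)$. Since $g_i$ is nonnegative and nondecreasing,
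$$\sum_ig_i\Big(\frac{c_i}{1+\eta_i}\Big)\ \le\ \sum_ig_i(\tilde c_i)\ \le\ \sum_ig_i\Big(\frac{c_i}{1-\eta_i}\Big).$$

For fixed $c\ge0$, the variable $g_i(c)$ has mean $c$, has variance at most $cT_i$, and is within $T_i\le2\Gamma D$ of its mean. Each outer sum has independent terms. By (3), its mean is within $\sum_i2\eta_ic_i=\tilde O(D/\varepsilon)$ of $\sum_ic_i$, and its variance is at most $\sum_i2c_iT_i=\tilde O(D^2/\varepsilon^2)$. Bernstein's inequality finishes the proof. □

For each $j$, SampleLevels selects a piece by binary search over the pieces of $\mathcal P_D$ that meet $I_j$. On the index range $[y_0,y_1]$ it probes $y=\lceil(y_0+y_1)/2\rceil$. It continues with $[y,y_1]$ if $\hat F(y)\le q_jn$, and with $[y_0,y-1]$ otherwise. This needs no interaction.

*Proof of Theorem 4.3.* Fix the first $r-1$ rounds. Among the pieces that meet $I_j$, let $[a,b]$ be the nonempty range of $E$-good indices in the dataset reindexed by $\mathcal P_D$.

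A probe $y\le a$ has $F(y)<q_jn-E$, since index $y-1$ is not $E$-good. Similarly, a probe $y>b$ has $F(y)>q_jn+E$. If the search ends to the left of $a$, it leaves the search path to $a$ by going left at a probe $y\le a$. If it ends to the right of $b$, it leaves the search path to $b$ by going right at a probe $y>b$. In both cases $|\hat F(y)-F(y)|>E$ at that probe.

These two paths contain at most $2L$ probes and do not depend on the randomness of the last round. By Lemma B.3 and a union bound, w.h.p. all $m$ searches return $E$-good indices.

We now apply Lemma B.2 once for $\mathcal P_D$ and once for each call to ShrinkDomain, in reverse order. Each of these $r-1\le\lambda$ steps adds $\tilde O(D/\varepsilon)$ to the rank error. The total failure probability, including skipping and wrap-around, is below $0.2$. □

## C Cuts in a Two-Server Protocol

For the rest of the paper, fix a private $r$-round protocol with an $s$-bit dealer, and put
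$$\tau=\lfloor k/(4\varepsilon)\rfloor\ge4,\qquad\kappa=k+s+1\ge16.$$
Choose $R$ disjoint *groups* of $\tau$ clients. All clients in group $i$ hold the same value $x_i$, and any remaining clients have fixed inputs. A *law* assigns independent distributions to $x_1,\dots,x_R$.

We use the total variation distance and the Hellinger distance $\mathsf H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Recall that $\mathsf H^2\le\mathrm{KL}$. For a function $0\le\phi\le a$, the triangle inequality in $\ell^2$ gives
$$\sqrt{\mathbb E_P\phi}\le\sqrt{\mathbb E_Q\phi}+\sqrt a\,\mathsf H(P,Q).\tag{4}$$

For a set $A$ of groups and $b\in\{0,1\}$, the *cut* $(A,b)$ has $S_b$ and the groups in $A$ *inside*, and all other parties *outside*. The *setup* consists of the public coins and both dealer strings. Let $U^t_{A,b}$ consist of the setup and all messages that cross the cut in rounds $1,\dots,t$, except the round-$t$ message of $S_{1-b}$. Published messages count as crossing. We write $U^t_{i,b}$ when $A=\{i\}$. Transcript probabilities are understood as densities with respect to the distribution of the public coins.

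In the next lemma, views include the setup, and "distance" is either of the two distances.

**Lemma C.1.**

*(a) $\Pr[U^t_{A,b}=w]=p_{\rm in}(w)\,p_{\rm out}(w)$, where $p_{\rm in}$ depends only on the input distributions inside the cut and $p_{\rm out}$ only on those outside.*

*(b) If two laws differ only in $A$, the distance between the outside's views after round $t$ is at most the distance between the two versions of $U^t_{A,b}$.*

*(c) If two laws differ only in one group $j\notin A$, the distance between the two versions of $U^t_{A,b}$ is at most that between the two versions of $U^{t-1}_{j,1-b}$.*

*Proof.* Given the setup, the two sides run a two-party protocol with independent inputs and coins. The event $U^t_{A,b}=w$ is therefore the intersection of an event on the inside's inputs and coins with an event on the outside's. This gives (a).

It also shows that, given $w$, the distribution of the outside's inputs and coins does not depend on the inside's input distribution. These and $w$ determine the outside's view, which gives (b).

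For (c), the round-$t$ uploads to $S_b$ from outside have a distribution determined by the public transcript. So $U^t_{A,b}$ can be generated from the inside's view after round $t-1$ by a randomized map that does not depend on the law. The inside of $(A,b)$ is contained in the outside of $(\{j\},1-b)$. Now apply (b) to that cut at round $t-1$. □

Suppose $x_i$ is uniform on a node $u$, and let $U=U^t_{i,b}$. Define the posterior density
$$\psi_U(x)=\frac{\Pr[x_i=x\mid U]}{\Pr[x_i=x]}\qquad(x\in u).$$
By Lemma C.1(a), this function of $(U,u,x)$ does not depend on the distributions of the other groups.

**Lemma C.2.** *Under every law with $x_i$ uniform on $u$, $\Pr[\psi_U(x_i)>e^\kappa]\le L^{-2}$.*

*Proof.* Write $U=(U',\rho)$, where $\rho$ is the pair of dealer strings. Then $U'$ is a function of the actual view of $S_{1-b}$ and the clients outside group $i$. By group privacy, it is $(k/4,\delta')$-DP in $x_i$ with $\delta'\le\delta e^{k/4}/\varepsilon\le L^{-3}$, using (1).

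The same inequality holds between the distribution $P_x$ of $U'$ given $x_i=x$ and its unconditional distribution $P$. The set $W=\{P_x>2e^{k/4}P\}$ therefore satisfies $P_x(W)\le P_x(W)/2+\delta'$. So $\psi_{U'}(x_i)\le2e^{k/4}$ except with probability $2L^{-3}$.

By Bayes' rule, $\psi_U(x)\le\psi_{U'}(x)/\Pr[\rho\mid U']$. Since $\rho$ takes at most $2^s$ values, $\Pr[\rho\mid U']\ge2^{-s}L^{-3}$ except with probability $L^{-3}$. Finally, $2e^{k/4}2^sL^3\le e^\kappa$ because $k\ge4\ln L$. □

## D Round Elimination

Let $d\le L$ be a power of two. A *scale-$d$ node* is a uniform node on a level drawn uniformly from $\{0,d,\dots,L-d\}$.

A *scale-$d$ configuration* is a random tuple $(u,v_1,\dots,v_R)$ in which $u$ is a scale-$d$ node and each $v_j$ satisfies one of two conditions:

- $v_j$ always equals $u$; or
- $v_j$ lies $d$ levels below $u$ and, given $u$, takes each value with probability at most $2\cdot2^{-d}$.

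The $v_j$ may be arbitrarily dependent. Each value of the tuple defines the law in which $x_j$ is uniform on $v_j$. To *reset* group $j$ is to replace $v_j$ by $u$, which gives another configuration.

Let $h_t(d)$ be the supremum, over scale-$d$ configurations and all $j,b$, of the Hellinger distance by which resetting group $j$ moves $U^t_{j,b}$. Here and below, such a distance is computed for each value of the tuple and then averaged in root mean square. Note that $h_0(d)=0$. Lemma C.1(c) and Minkowski's inequality give
$$\text{resetting $g$ groups outside $A$ moves $U^t_{A,b}$ by at most }g\,h_{t-1}(d).\tag{5}$$

**Lemma D.1.** *Let $G=2R\sqrt\kappa\log L$. For all $t\ge0$ and $d$, we have $R\,h_t(d)\le G^t\sqrt{d/L}$.*

*Proof.* We use induction on $t$. Fix $t\ge1$, a group $i$ and a server $b$, and write $U=U^t_{i,b}$.

The posterior $\psi_U$ induces a distribution on the nodes $d$ levels below $u$. Let $\Phi_d(U,u)$ be its KL divergence from uniform. This function does not depend on the other groups' distributions. For fixed $u$ and $x_i$ uniform on $u$, its expectation is the mutual information between $U$ and the node $d$ levels below $u$ that contains $x_i$.

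We have $\Phi_d\le\mathbb E[\ln\psi_U(x_i)\mid U]$ and $\ln\psi_U\le L$. So Lemma C.2 gives
$$\mathbb E(\Phi_d-\kappa)_+\le1/L.\tag{6}$$
Let $f(d)^2=\mathbb E\,\Phi_d(U,u)$, where $u$ is a scale-$d$ node and all groups are uniform on $u$.

*Step 1: halving the scale.* Let $u$ be a scale-$2d$ node. Let $w$ equal $u$ with probability $1/2$, and otherwise be a uniform node $d$ levels below $u$. Then $w$ is a scale-$d$ node. Consider two distributions of $(u,w,U)$:

- Under $P$, all groups are uniform on $w$. Then $\mathbb E_P\Phi_d(U,w)=f(d)^2$.
- Under $Q$, group $i$ is uniform on $w$ and the others are uniform on $u$. By the chain rule for mutual information, $\mathbb E_Q\Phi_d(U,w)=f(2d)^2/2$.

The two agree when $w=u$. When $w\ne u$, they differ by resetting all groups except $i$ in the configuration $v_1=\dots=v_R=w$. A scale-$2d$ node is a scale-$d$ node conditioned on an event of probability $1/2$, and the case $w\neq u$ has probability $1/2$. These factors cancel, so (5) gives $\mathsf H(P,Q)\le R\,h_{t-1}(d)$.

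Apply (4) to $\min\{\Phi_d,\kappa\}$ and use (6):
$$f(d)\le\frac{f(2d)}{\sqrt2}+\sqrt\kappa\,R\,h_{t-1}(d)+\frac1{\sqrt L}.$$
Put $\bar f(d)=f(d)\sqrt{L/d}$. The induction hypothesis gives $\bar f(d)\le\bar f(2d)+\sqrt\kappa\,G^{t-1}+d^{-1/2}$, and (6) gives $\bar f(L)\le\sqrt{\kappa+1}$. The terms $d^{-1/2}$ sum to less than $3.5$, and $\kappa\ge16$. Hence
$$\bar f(d)\le2\sqrt\kappa+\sqrt\kappa\,G^{t-1}\log L.$$

*Step 2: resetting group $i$.* In any scale-$d$ configuration, first reset all other groups, then reset group $i$, then restore the others. By (5), the first and third moves each cost at most $R\,h_{t-1}(d)$. The second costs at most $\sqrt2f(d)$, because $\mathsf H^2\le\mathrm{KL}$ and $v_i$, if it differs from $u$, has density at most 2. Therefore, taking the supremum over $i$ and $b$,
$$R\,h_t(d)\sqrt{L/d}\ \le\ R\big(2\sqrt{2\kappa}+\sqrt{2\kappa}\log L+2\big)G^{t-1}\ \le\ G^t.$$
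The last step uses $\log L\ge6$ and $\kappa\ge16$. □

## E The Last Round and Proof of the Lower Bound

Fix a power of two $d$ with $8\le d\le L$, and put $N=2^d$. Draw a scale-$d$ node $u$. Call the nodes $d$ levels below it *cells*, numbered $0,\dots,N-1$ from left to right. Draw $\theta$ uniformly from $\{N/4,\dots,3N/4-1\}$.

The distribution $\mu^\pm$ picks $j\in\{1,\dots,N/4\}$ with probability $1/(jZ)$ and returns a uniform point of cell $\theta\pm j$. The normalizer satisfies $Z\ge\ln(N/4)\ge d/2$. After averaging over $\theta$, each cell has probability at most $2/N$.

For a set $A$ of groups, compare the law in which all groups in $A$ draw independently from $\mu^-$ with the law in which they draw from $\mu^+$. In both, the other groups are uniform on $u$. Let $\Delta_g$ be the maximum, over $|A|=g$, of the resulting total variation distance for $U^r_{A,1}$, averaged over $(u,\theta)$.

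We use one published result. For $1<p\le2$, the discrete Hilbert transform $\mathcal Hf(y)=\sum_{j\ne0}f(y+j)/j$ on $\ell^p(\mathbb Z)$ satisfies [23, Theorem 1.1]
$$\|\mathcal Hf\|_p\le\pi\cot\Big(\frac{\pi}{2p^*}\Big)\|f\|_p\le2p^*\|f\|_p,\qquad p^*=\frac p{p-1}.\tag{7}$$

**Lemma E.1.** $\Delta_1\le13\kappa/d$.

*Proof.* Fix $u$ and a group $i$. Let $P$ be the distribution of $U=U^r_{i,1}$ when all groups are uniform on $u$. It does not depend on $\theta$, and the distance in question is
$$\tfrac12\,\mathbb E_{U\sim P}\big|\mathbb E_{\mu^+}\psi_U-\mathbb E_{\mu^-}\psi_U\big|.$$
Averaged over $\theta$, the values of $\psi_U$ above $e^\kappa$ contribute at most $2L^{-2}$, by Lemma C.2.

Fix $U$. Let $f(y)$ be the average of $\psi_U\mathbf 1[\psi_U\le e^\kappa]$ on cell $y$, extended by zero to $\mathbb Z$. Then $0\le f\le e^\kappa$ and $\sum_yf(y)\le N$. The remaining contribution is
$$\frac1{2Z}\Big|\sum_{1\le|j|\le N/4}\frac{f(\theta+j)}j\Big|\ \le\ \frac{|\mathcal Hf(\theta)|+4}{d}.$$
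Take $p=\kappa/(\kappa-1)$, so that $\frac1N\sum_yf(y)^p\le e^{\kappa(p-1)}=e^p$. By (7),
$$\mathbb E_\theta|\mathcal Hf(\theta)|\le(2/N)^{1/p}\|\mathcal Hf\|_p\le4e\kappa.$$
The total is at most $(4e\kappa+4)/d+2L^{-2}\le13\kappa/d$. □

**Lemma E.2.** *If $R$ is a power of two, then $\sqrt{\Delta_R}\le\sqrt{R\Delta_1}+2.5\,R\,h_{r-1}(d)$.*

*Proof.* Write $h=h_{r-1}(d)$. Split a set $A$ of $2g$ groups into halves $A_1,A_2$, and switch first $A_1$ and then $A_2$ from $\mu^-$ to $\mu^+$.

Consider the first switch. The variable $U^r_{A,1}$ is a function of the outside's view for the cut $(A_1,1)$. By Lemma C.1(b), it suffices to bound the distance for $U=U^r_{A_1,1}$.

Let $p^\pm_{\rm in}$ be the factors from Lemma C.1(a) when $A_1$ draws from $\mu^\pm$, and define
$$\phi(u,\theta,U)=\frac{|p^+_{\rm in}(U)-p^-_{\rm in}(U)|}{p^+_{\rm in}(U)+p^-_{\rm in}(U)}\in[0,1].$$
Whatever the distributions outside $A_1$, the average total variation distance equals $\mathbb E\phi$, where $U$ is generated with a uniformly random common sign for $A_1$. The function $\phi$ does not depend on those outside distributions.

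For either sign, the cells chosen by the groups in $A$, together with $u$ for the other groups, form a scale-$d$ configuration. By (5), resetting $A_2$ moves the joint distribution of $(u,\theta,U)$ by Hellinger distance at most $gh$. After this reset, $\mathbb E\phi\le\Delta_g$. By (4), the first switch therefore costs at most $(\sqrt{\Delta_g}+gh)^2$.

The same argument applies to the second switch. Hence $\Delta_{2g}\le2(\sqrt{\Delta_g}+gh)^2$, that is,
$$\sqrt{\Delta_{2g}/(2g)}\le\sqrt{\Delta_g/g}+h\sqrt g.$$
Sum over $g=1,2,4,\dots,R/2$ and use $\sum_g\sqrt g\le2.5\sqrt R$. □

**Theorem E.3.** *Suppose that $R=1$, or that $R$ is a power of two with*
$$R\le\frac{2^{-16}}{\log L}\Big(\frac L{\kappa^r}\Big)^{1/(2r-1)}.\tag{8}$$
*Then for some $x_1,\dots,x_R$, the output lies in $[\min_ix_i,\max_ix_i]$ with probability less than $2/3$.*

*Proof.* If $R=1$, the output must equal $x_1$. Compare each input with $x_1=0$ using group privacy, as in Lemma C.2. The success probability, averaged over $x_1\in[B]$, is at most $e^{k/4}/B+L^{-3}<2/3$.

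Otherwise, let $d$ be the power of two in $[208R\kappa,416R\kappa)$. By (8),
$$100\,d\,G^{2r-2}\le2^{14+2r}\kappa^rR^{2r-1}(\log L)^{2r-2}\le L.$$
In particular $d\le L$. Lemma E.1 gives $\sqrt{R\Delta_1}\le1/4$, and Lemma D.1 gives $2.5\,R\,h_{r-1}(d)\le1/4$. So $\Delta_R\le1/4$ by Lemma E.2.

Server $S_0$ is outside the cut. By Lemma C.1(b), for some $(u,\theta)$ its output distributions under $\mu^-$ and $\mu^+$ are within $1/4$ in total variation. Under $\mu^-$ a correct output is to the left of cell $\theta$, and under $\mu^+$ it is to the right. One of the two success probabilities is thus at most $5/8$. By averaging, the same holds for some fixed inputs. □

*Proof of Theorem 4.4.* Take the largest $R$ allowed by Theorem E.3 and put $n_0=R\tau$. Either $R=1$ or $R\kappa\le L$, so $n_0\le L/\varepsilon\le n$. Give input $0$ to $\lfloor(n-n_0)/2\rfloor$ of the remaining clients, and input $B-1$ to the rest.

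Any output outside $[\min_ix_i,\max_ix_i]$ then has median error at least
$$\frac{n_0-1}{2n}\ge\frac{Rk}{32\,\varepsilon n}.$$
Our $R$ is at least 1 and at least half the right side of (8). Since $\kappa\le2(k+s)$, the theorem follows. □

*Proof of Corollary 4.6.* A shuffle reveals the histogram of the messages, so in both models each round reveals a sum in a finite abelian group. Choose $n_0$ and the fixed inputs as in the preceding proof.

We build a two-server protocol for the $n_0$ grouped clients alone. Server $S_0$ simulates the clients with input $0$, and $S_1$ simulates those with input $B-1$. In each round, every real client uploads a fresh additive sharing of its contribution. Each server publishes the sum of its shares and of its simulated clients' contributions. The two messages add up to the original aggregate.

Consider one server together with all real clients but one. Its view can be simulated, by sampling uniform shares, from the view of the corresponding coalition in the original protocol. That coalition has at most $\lceil(n-n_0)/2\rceil+n_0-1\le(n+L/\varepsilon)/2$ members. So the new protocol is private and has $r$ rounds. Theorem E.3 and the error calculation above now apply. □
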